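# Syntax and Geometry of Word Order: One Bag of Words Determines a Grammar

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves that syntax can be identified from an unlabelled corpus whose semantics is unknown. We model a corpus as a grammar multiplied by an arbitrary function of the bag of words, which may vanish on almost every bag. We show that the relative probabilities of the orderings of a single suitable bag determine a finite-state grammar, up to word weights, on all strings over the words of that bag. Such bags exist for every irreducible grammar without a counting symmetry. For almost every hidden Markov model with $k$ categories, any bag of $(2+o(1))\log k/\log\log k$ distinct words will do, and this size is asymptotically optimal. The model is therefore identified as soon as each word occurs in one such bag, even if topics share no vocabulary. Identification is stable. A sample of size almost linear in the vocabulary yields accurate grammaticality scores on any test distribution with comparable word frequencies, including distributions supported entirely on sentences of corpus probability zero. Under stronger coverage, identification extends to unrestricted category-based syntax and to context-free parse trees.

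## 1 Introduction

Statistical generalization usually concerns new samples from the training distribution. Syntactic generalization asks for more. Speakers accept *colorless green ideas sleep furiously* and reject its reversal, although experience gives them no reason to expect either (Chomsky, 1957). A corpus shows the grammar only on combinations of words that someone had a reason to use.

Bailly, Leblond and Gábor (2023) formalize this situation by letting context choose a bag of words and structure choose its order. They ask under which conditions syntactic generalization is possible without supervision. Their consistency theorem assumes an information-minimal factorization. By their Lemma 4, this allows only one category pattern for each sentence length. Each word must also belong to a single category.

We keep their separation of bag and order, remove both restrictions, and impose no model on context. The main difficulty is that probabilities of sentences with different bags can no longer be compared. Context distorts $n$-gram statistics, need not produce the same bag twice in a sample, and may keep two parts of the vocabulary from ever meeting.

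We prove that word order inside one bag can nevertheless determine the grammar (Theorem 1), and we identify bags for which it does (Theorems 2 and 3). From this we derive a transfer inequality: the error of a model on any sentence is controlled by its word-order error on one training bag for each word of that sentence (Theorem 4). This gives a finite-sample guarantee outside the support of the corpus (Theorem 5). Section 5 goes beyond finite-state syntax. All proofs are in the Appendix.

### 1.1 Related work

The closest works are Bailly and Gábor (2020) and Bailly et al. (2023), to whom the decomposition into bag and order is due.

Identifiability and learning guarantees are known for hidden Markov models (HMMs) and weighted automata (Allman et al., 2009; Bailly et al., 2009; Hsu et al., 2012b; Stratos et al., 2016; Sharan et al., 2017). Related results cover classes of context-free grammars (Hsu et al., 2012a; Clark and Fijalkow, 2020; Parley et al., 2026). In these works the grammar itself generates the data. Joint models of topics and syntax (Griffiths et al., 2004; Boyd-Graber and Blei, 2008) commit to a parametric semantics. Hu et al. (2025) explain why string probabilities are informative about grammaticality within meaning-matched pairs, but do not recover a grammar. To our knowledge, no earlier theorem identifies a grammar with ambiguous words under an arbitrary context factor.

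Several of our tools are borrowed. Removing nuisance parameters by conditioning is classical (Andersen, 1970). Training against reordered sentences is a form of contrastive estimation (Smith and Eisner, 2005), for which we supply a guarantee. We use the Hankel factorization of spectral learning, the eigenvector argument of Chang (1996), and permutation matrices as witnesses of generic rank, as in Sharan et al. (2017). Our spanning condition adapts the injectivity of matrix product states (Pérez-García et al., 2007) to fixed letter counts. It is also a linear analogue of the primitivity studied by Fornasini and Valcher (1997), whose cycle argument we use in Example 1. Its characterization uses a standard device from the theory of prime rings (Martindale, 1969).

## 2 Syntactic Representation

### 2.1 Structure and context

The vocabulary $A$ is finite and $k\ge2$ throughout. A *bag* is a finite set of tokens, each an occurrence of a word. Two bags with the same word counts are identified.

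| Symbol | Meaning |
|---|---|
| $\langle\!\langle w\rangle\!\rangle$ | bag of the string $w=w_1\dots w_n$ |
| $\mathrm{Ord}(B)$ | orderings of the tokens of $B$ |
| $U+V$ | disjoint union of two bags |
| $M_w$ | the product $M_{w_1}\cdots M_{w_n}$ |
| $\mathbf 1$ | all-ones column vector |

*Table 1: Notations*

**Definition 1.** A *syntax with $k$ categories* consists of a nonzero vector $e_x\in\mathbb R^k$ for each word $x$ and an $n$-linear form $s_n$ on $\mathbb R^k$ for each $n$. Its *score* is $g(w)=s_n(e_{w_1},\dots,e_{w_n})$. A distribution $p$ on $A^+$ *has syntax $g$* if

$$p(w)=c(\langle\!\langle w\rangle\!\rangle)\,g(w)\tag{1}$$

for some function $c\ge0$ on bags, called the *context*.

When $e_x$ is the indicator vector of a category $f(x)$, we recover factorization by $f$ in the sense of Bailly et al. (2023). General vectors allow lexical ambiguity. The context may encode topics, co-occurrence constraints of any order, and length.

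For $g\ge0$, the *order law* $q_B$ is the restriction of $g$ to $\mathrm{Ord}(B)$, normalized to sum to one. We take it to be uniform if $g$ vanishes there. Under (1), it is the law of word order given $B$, whatever the context.

Replacing $g(w)$ by $\kappa\lambda_{w_1}\cdots\lambda_{w_n}g(w)$, with nonzero constants, is called *reweighting*. It preserves the set of grammatical strings $\{w:g(w)\ne0\}$. Positive reweightings can be absorbed in $c$, so identification up to reweighting is the most one can ask for.

### 2.2 Finite-state syntax

An *automaton* with $k$ states consists of a row vector $\alpha$, real $k\times k$ matrices $M_x$, and a column vector $\beta$. It computes $g(w)=\alpha M_w\beta$. The following special case is the usual model for part-of-speech induction.

**Definition 2.** A *tag model* $\theta=(T,e)$ consists of an invertible nonnegative $k\times k$ matrix $T$ with largest entry $1$, and a probability vector $e_x$ over $k$ tags for each word. Its score is

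$$g(w)=\sum_{t_1,\dots,t_n}\ \prod_{i=1}^n e_{w_i}(t_i)\prod_{i=1}^{n-1}T(t_i,t_{i+1})\in[0,1].$$

Its automaton is $\alpha=\mathbf 1^\top$, $M_x=D_xT$, $\beta=T^{-1}\mathbf 1$, where $D_x=\mathrm{diag}(e_x)$.

Up to reweighting, every HMM with an invertible transition matrix and positive start and stop weights $a_t,b_t$ is a tag model. To see this, multiply the emissions of $t$ by $a_tb_t$, divide the transition from $s$ to $t$ by $b_sa_t$, and normalize. Zeros in $T$ and $e$ express hard constraints.

**Example 1.** Take the tags D (determiner), J (adjective), N and V. Allow only the transitions

$$\mathrm{DJ,\ DN,\ JJ,\ JN,\ NN,\ NV,\ VD,\ VN},$$

with any positive weights that make $T$ invertible. Split the vocabulary into two disjoint topics, each having an unambiguous word of every tag and any number of ambiguous words. Put *cats, eat, mice* in the first topic and *men, build, houses* in the second.

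There are two bags, one per topic, whose order laws determine the entire model. A corpus supported on these two bags thus establishes that *cats build mice* is grammatical, although it never mixes the topics.

## 3 Geometry of Word Order

Fix an automaton and a bag $B$. An ordering of $B$ is a path from $\emptyset$ to $B$ in the lattice of subsets of $B$. At suitable subsets, the scores of these paths expose the state space, but in an unknown basis that changes from one subset to the next. We compare two bases by reading the same small bag, in all its orders, from both subsets.

### 3.1 Revealing bags

**Definition 3.**

1. A bag $W$ is *rigid* if the equations $XM_w=M_wY$, for $w\in\mathrm{Ord}(W)$, force $X=Y\in\mathbb RI$.
2. A subset $U\subset B$ is a *cut* if $U$ and $B\setminus U$ are rigid and the matrix $(g(uv))$, indexed by $\mathrm{Ord}(U)\times\mathrm{Ord}(B\setminus U)$, has rank $k$.
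3. Two cuts $U,U'$ are *linked* if there is a rigid $W\subset B$, disjoint from both, such that $U+W$ and $U'+W$ are cuts.
4. $B$ is *revealing* if one connected component of the graph of links contains, for every token $x\in B$, two cuts of the form $U$ and $U+x$.

**Theorem 1.** Let $B$ be revealing for a $k$-state automaton computing $g$. Let $g'$ be computed by any automaton with at most $k$ states. If $g'$ is a nonzero multiple of $g$ on $\mathrm{Ord}(B)$, then $g'$ is a reweighting of $g$ on all strings, of all lengths, over the words of $B$.

The proof reconstructs the automaton by solving linear systems.

### 3.2 Existence of revealing bags

An automaton is *irreducible* if its matrices $M_w$ span all $k\times k$ matrices. A bag $W$ is *spanning* if the $M_w$ with $w\in\mathrm{Ord}(W)$ already do so. A *counting symmetry* is a matrix $G\in GL_k(\mathbb C)$ with $GM_xG^{-1}=\lambda_xM_x$ for all $x$, where some $\lambda_x\ne1$.

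**Theorem 2.** Suppose that $\alpha$, $\beta$ and all $M_x$ are nonzero.

1. A spanning bag exists if and only if the automaton is irreducible and has no counting symmetry.
2. Every disjoint union of seven spanning bags is revealing.

In particular, every irreducible automaton without a counting symmetry is determined on the whole vocabulary, up to reweighting, by one bag.

**Example 2.** The symmetry assumption cannot simply be dropped. The languages $(ab)^+$ and $(ab^+)^+$ both have irreducible two-state automata, and the first has the counting symmetry $\lambda_a=2$, $\lambda_b=1/2$. If the context admits only bags with equally many $a$ and $b$, they produce the same corpus. No learner can tell whether the balance is due to structure or to context.

### 3.3 Size of a revealing bag

Let $\ell$ be the least integer such that $\ell\ge3$ and $\ell!\ge k$.

**Theorem 3.**

1. For almost every tag model, every bag containing at least $2\ell+4$ distinct words is revealing.
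2. If $m!<k^2$, then almost every tag model on $m$ words shares its order law on the bag of these words with infinitely many other tag models.

Both thresholds are $(2+o(1))\log k/\log\log k$. Fourteen distinct words suffice for up to 120 tags, and sixteen for up to 720. A bag of size $2\ell+4$ has $k^{2+o(1)}$ orderings, so the reconstruction takes a number of arithmetic operations polynomial in $k$.

## 4 Syntactic Generalization

### 4.1 Syntax identification

We now combine bags that may have no word in common. The *configuration* of a tag model on $B$ is $\theta|B=(T,(e_x)_{x\in B})$. We measure the distance between two configurations by

$$\|z-z'\|=\max_{s,t}|T(s,t)-T'(s,t)|+\max_{x\in B}\|e_x-e'_x\|_1\le3 .$$

A permutation $\pi$ of the tags acts on models and configurations by renaming. It leaves scores unchanged.

**Definition 4.** A configuration is *informative* if:

- (I1) its bag is revealing;
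- (I2) the $k$ vectors $(e_x(t))_{x\in B}$ are pairwise linearly independent;
- (I3) no nontrivial renaming of the tags fixes $T$.

These conditions are open. Fix a compact set $\mathcal K$ of informative configurations, each with at most $L$ tokens. Call $B$ a *$\mathcal K$-bag* of $\theta$ if $\theta|B\in\mathcal K$. Compactness plays the role of a lower bound on singular values in spectral learning.

**Theorem 4.** There is a constant $C$, depending only on $\mathcal K$, with the following property. For any vocabulary and any two tag models $\theta,\theta'$ with $k$ tags, there is a single renaming $\pi$ such that

$$\|(\pi\theta')|B-\theta|B\|\le C\,\|q'_B-q_B\|_1$$

for all $\mathcal K$-bags $B$ of $\theta$. Moreover, for every string $w_1\dots w_n$ and every choice of $\mathcal K$-bags $B_i$ containing $w_i$,

$$|g'(w)-g(w)|\le C\sum_{i=1}^n\|q'_{B_i}-q_{B_i}\|_1.\tag{2}$$

The bags $B_i$ may be pairwise disjoint, and the words of $w$ need never occur together.

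**Corollary 1.** Let $p=c\,g$, where $g$ is the score of a tag model $\theta$. Suppose that each word occurs in a bag of positive probability whose configuration is informative. If also $p=c'g'$ for a tag model $\theta'$ with $k$ tags and any context $c'$, then $\theta'$ is a renaming of $\theta$.

For almost every $\theta$, the hypothesis holds for **every** context under which each word occurs in a sentence with at least $2\ell+4$ distinct words.

### 4.2 Learning from a sample

Draw $N\ge2$ independent sentences from $p$ and discard those longer than $L$. Pair each remaining sentence with a uniformly random shuffle of itself. Write the pair $(w,w')$ in random order, and set $Y=1$ if the original comes first and $Y=0$ otherwise. For a tag model $\theta'$, put

$$r_{\theta'}(w,w')=\frac{g'(w)}{g'(w)+g'(w')},\qquad \tfrac00=\tfrac12 .$$

Let $\hat\theta$, with score $\hat g$, minimize $\frac1N\sum(Y-r_{\theta'}(w,w'))^2$ to within $1/N$.

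Since (1) can hold only approximately for a natural corpus, we allow $p$ to be arbitrary. Let $p_B$ be its law of order given the bag $B$, with tokens of a repeated word assigned at random. For a tag model $\theta$, define

$$\eta=\mathbb E\big[\|p_B-q_B\|_1\,1_{|B|\le L}\big],\qquad \varphi(x)=\Pr[B\text{ is a }\mathcal K\text{-bag containing }x],$$

where $B$ is the bag of a sentence drawn from $p$. Under (1), $\eta=0$.

**Theorem 5.** There is a constant $C$, depending only on $\mathcal K$ and $L$, such that the following holds for all $A$, $p$ and $\theta$. Let $Q$ be any distribution on $A^+$ under which each word $x$ has expected count at most $\rho\,\varphi(x)$. Then

$$\mathbb E\ \mathbb E_{w\sim Q}\left[\frac{(\hat g(w)-g(w))^2}{|w|}\right]\le C\rho\left(\frac{|A|\log N}{N}+\eta\right).$$

Only the frequencies of single words connect training and test. The supports of $p$ and $Q$ may be disjoint, and no training bag needs to be repeated.

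The objective above is not convex. With more data, there is also a polynomial-time learner.

**Proposition 1.** Fix $\mathcal K$ and $\varepsilon>0$. Suppose that $p=c\,g$ and $\varphi(x)\ge\varphi_0>0$ for all $x$. From $O(\varphi_0^{-1}|A|^{L-1}\log(2|A|/\delta))$ sentences, one can compute in polynomial time a tag model that, with probability at least $1-\delta$, satisfies $|\hat g(w)-g(w)|\le\varepsilon|w|$ for every $w$.

## 5 Beyond Finite-State Syntax

We return to Definition 1, with no assumption on how the forms $s_n$ are generated. A bag $U$ is a *probe* if the linear forms obtained by filling all slots of $s_{|U|+1}$ but one with the vectors of $U$, in all possible ways, span the dual of $\mathbb R^k$. A set of words is a *core* if no nonzero quadratic form vanishes on all their vectors. A core must contain ambiguous words, so here ambiguity helps identification.

**Theorem 6.** Let $p=c\,g=c'g'$, where $(e,s)$ and $(e',s')$ both have $k$ categories. Let $A_0$ be a core and $U$ a probe for $(e,s)$, with $c(U+x)>0$ for all $x\in A_0$.

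1. After a change of basis and a rescaling of each $e'_x$, one has $e'_x=e_x$ on $A_0$.
2. If $c>0$ on all bags of size $n$ over $A_0$, and $s_n$ is neither symmetric nor alternating, then in this basis $s'_n$ is a nonzero multiple of $s_n$.

**Corollary 2.** The following holds for almost every weighted context-free grammar in Chomsky normal form with $k$ nonterminals and root weights. Suppose that the vocabulary can be listed, beginning with a set $A_0$ of $k(k+1)/2$ words, so that $c$ is positive on:

- all bags of size two or three over $A_0$;
- $U+x$ for all $x\in A_0$, where $U$ is some bag of size at least $k-1$;
- $U_x+x$ for each later word $x$, where $U_x$ is some bag of at least $k-1$ tokens of earlier words.

Then every grammar with $k$ nonterminals that yields the same corpus, under any context, gives every string the same conditional distribution over unlabelled parse trees.

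The last step of the proof is an unmixing in the sense of Hsu et al. (2012a). Our contribution in this section is the removal of the unknown context.

## 6 Conclusion

The autonomy of syntax, read as a factorization into bag and order, is strong enough to support generalization beyond the corpus. For almost every HMM, a context can suppress nearly all sentences and split the vocabulary into isolated topics, yet it cannot conceal the grammar once each word appears in a moderately long sentence. Fitting word order on such sentences forces correct scores on nonsensical ones.

## 7 Limitations

The results are theoretical, and $k$ is assumed known. Semantic preferences that depend on order, as in *dog bites man*, are either counted as syntax or charged to $\eta$.

The constants in Section 4 come from compactness and may be large. We obtain almost linear sample size and polynomial time with two different learners, and have not obtained both at once.

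Almost every tag model is strictly positive. Hard constraints are covered through Theorem 2, whose bags may be much longer than those of Theorem 3. We do not classify the identifiable automata that are reducible or have counting symmetries. Section 5 uses exact probabilities, and we leave open whether one bag can determine a general context-free grammar.

## References

E. Allman, C. Matias, and J. Rhodes. 2009. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37.

E. B. Andersen. 1970. Asymptotic properties of conditional maximum-likelihood estimators. *Journal of the Royal Statistical Society B*, 32.

M. Anthony and P. Bartlett. 1999. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

R. Bailly, F. Denis, and L. Ralaivola. 2009. Grammatical inference as a principal component analysis problem. In *ICML*.

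R. Bailly and K. Gábor. 2020. Emergence of syntax needs minimal supervision. In *ACL*.

R. Bailly, L. Leblond, and K. Gábor. 2023. Syntax and geometry of information. In *ACL*.

J. Boyd-Graber and D. Blei. 2008. Syntactic topic models. In *NIPS*.

J. Chang. 1996. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. *Mathematical Biosciences*, 137.

N. Chomsky. 1957. *Syntactic Structures*. Mouton.

A. Clark and N. Fijalkow. 2020. Consistent unsupervised estimators for anchored PCFGs. *TACL*, 8.

E. Fornasini and M. E. Valcher. 1997. Directed graphs, 2D state models, and characteristic polynomials of irreducible matrix pairs. *Linear Algebra and its Applications*, 263.

T. Griffiths, M. Steyvers, D. Blei, and J. Tenenbaum. 2004. Integrating topics and syntax. In *NIPS*.

L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. 2002. *A Distribution-Free Theory of Nonparametric Regression*. Springer.

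D. Hsu, S. Kakade, and P. Liang. 2012a. Identifiability and unmixing of latent parse trees. In *NIPS*.

D. Hsu, S. Kakade, and T. Zhang. 2012b. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78.

J. Hu, E. Wilcox, S. Song, K. Mahowald, and R. Levy. 2025. What can string probability tell us about grammaticality? arXiv:2510.16227.

W. Martindale. 1969. Prime rings satisfying a generalized polynomial identity. *Journal of Algebra*, 12.

J. Parley, F. Cagnetta, and M. Wyart. 2026. Deep networks learn to parse uniform-depth context-free languages from local statistics. arXiv:2602.06065.

D. Pérez-García, F. Verstraete, M. Wolf, and J. I. Cirac. 2007. Matrix product state representations. *Quantum Information and Computation*, 7.

V. Sharan, S. Kakade, P. Liang, and G. Valiant. 2017. Learning overcomplete HMMs. In *NIPS*.

N. Smith and J. Eisner. 2005. Contrastive estimation: training log-linear models on unlabeled data. In *ACL*.

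K. Stratos, M. Collins, and D. Hsu. 2016. Unsupervised part-of-speech tagging with anchor hidden Markov models. *TACL*, 4.

## Appendix – Proofs and complements

### Reconstruction from one bag

The *table* of an automaton on $B$ is the vector $(g(w))_{w\in\mathrm{Ord}(B)}$.

**Lemma 1.** Let $B$ be revealing for a $k$-state automaton with table $q$. There is a rational map, defined on a neighbourhood $O$ of $q$, with the following property. If a $k$-state automaton $(\alpha',M',\beta')$ has its table in $O$, the map sends that table to

$$\hat\alpha=a\,\alpha'P^{-1},\qquad \hat M_x=\lambda_xPM'_xP^{-1}\ \ (x\in B),\qquad \hat\beta=b\,P\beta'$$

for some invertible $P$ and nonzero scalars $a,b,\lambda_x$.

*Proof.* We first treat the given automaton. For each cut $U$, choose orderings $u_1,\dots,u_k$ of $U$ and $v_1,\dots,v_k$ of $B\setminus U$ such that $H_U=(q(u_iv_j))_{ij}$ is invertible. Then $H_U=P_UR_U$, where $P_U$ has rows $\alpha M_{u_i}$ and $R_U$ has columns $M_{v_j}\beta$. Both factors are invertible.

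Let $U\subset V$ be cuts, let $v'_j$ be the suffixes chosen for $V$, and let $w\in\mathrm{Ord}(V\setminus U)$. From the table we compute

$$N_U(w):=(q(u_iwv'_j))_{ij}\,H_V^{-1}=P_UM_wP_V^{-1}.$$

If $U$ and $U'$ are linked through $W$, consider the linear system

$$XN_U(w)=N_{U'}(w)Y\qquad(w\in\mathrm{Ord}(W)).\tag{3}$$

It is equivalent to

$$(P_{U'}^{-1}XP_U)\,M_w=M_w\,(P_{U'+W}^{-1}YP_{U+W}).$$

By rigidity, its solutions are exactly the multiples of $(P_{U'}P_U^{-1},\,P_{U'+W}P_{U+W}^{-1})$.

Fix a cut $U_0$ in the component of Definition 3 and put $P=P_{U_0}$. Composing nonzero solutions of (3) along paths of links gives, for every $U$ in the component, a nonzero multiple $X_U$ of $P_UP^{-1}$. For each token $x$, take cuts $U$ and $U+x$ in the component and set

$$\hat M_x=X_U^{-1}N_U(x)X_{U+x}=\lambda_xPM_xP^{-1}.$$

With $u_i,v_j$ the orderings chosen for $U_0$, now solve

$$\hat\alpha\hat M_u=(q(uv_j))_j\,H_{U_0}^{-1},\qquad \hat M_v\hat\beta=(q(u_iv))_i\tag{4}$$

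for all $u\in\mathrm{Ord}(U_0)$ and $v\in\mathrm{Ord}(B\setminus U_0)$. The right-hand sides equal $\alpha M_uP^{-1}$ and $PM_v\beta$. The product of the $\lambda_x$ over a bag does not depend on its order, so suitable nonzero multiples of $\alpha P^{-1}$ and $P\beta$ solve (4).

These solutions are unique. Indeed, if $yM_u=0$ for all orderings $u$ of a rigid bag, then $(X,Y)=(y^\top y,0)$ solves the equations of rigidity, so $y=0$. The same argument applies to right kernels.

Finally, take another automaton whose table is close to $q$, and keep the same cuts, links and orderings. The matrices $H_U$ remain invertible, so the factorizations above hold for that automaton, and (3) and (4) have the corresponding solutions. The ranks of these systems cannot drop near $q$, so they have no other solutions. In each system (3), set to $1$ a coordinate that is nonzero at $q$. Cramer's rule on fixed minors then expresses every output as a rational function of the table, defined near $q$. ∎

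**Proof of Theorem 1.** Pad the second automaton to $k$ states and rescale $\beta'$ so that the two tables coincide. Lemma 1 returns the same output for both. Choose one token for each word of $B$. The resulting automaton computes a reweighting of $g$ and also a reweighting of $g'$. ∎

### Spanning bags

**Proof of Theorem 2, part 1.** Suppose that $W$ is spanning. Irreducibility is immediate. If $GM_xG^{-1}=\lambda_xM_x$ for all $x$, then $GMG^{-1}=(\prod_{x\in W}\lambda_x)M$ for every matrix $M$. Taking $M=I$ shows that the product is $1$. Hence $G$ is scalar and every $\lambda_x$ is $1$.

For the converse, view bags as vectors in $\mathbb N^A$. Put $S_U=\mathrm{span}\{M_u:u\in\mathrm{Ord}(U)\}$, so that $S_US_V\subset S_{U+V}$. By irreducibility, for any nonzero matrices $a,b$ there is a string $z$ with $aM_zb\ne0$. It follows that

$$\Lambda=\{U-U':S_U\cap S_{U'}\ne0\}$$

is closed under addition, and hence is a subgroup of $\mathbb Z^A$. For a coset $\gamma$ of $\Lambda$, put $\mathcal A_\gamma=\sum_{U\in\gamma}S_U$. These spaces sum to the full matrix algebra, and $\mathcal A_\gamma\mathcal A_{\gamma'}\subset\mathcal A_{\gamma+\gamma'}$.

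*The sum is direct.* Otherwise there is a relation $a_1+\dots+a_m=0$, with $0\ne a_i\in S_{U_i}$, in which some coset sum $b=\sum_{U_i\in\gamma}a_i$ is nonzero. Take $m$ minimal. For any $j$ and any string $z$, the matrices

$$a_jM_za_i-a_iM_za_j\in S_{U_i+U_j+\langle\!\langle z\rangle\!\rangle}\qquad(i=1,\dots,m)$$

sum to zero, and the $j$-th one vanishes. By minimality, all their coset sums vanish, so $a_jM_zb=bM_za_j$. Since the $M_z$ span all matrices, this gives $a_j\otimes b=b\otimes a_j$. Thus every $a_j$ is a multiple of $b$. All the $U_j$ then lie in one coset, and $b=\sum_ia_i=0$, a contradiction.

*One has $\Lambda=\mathbb Z^A$.* Otherwise, take a nontrivial character $\chi$ of $\mathbb Z^A/\Lambda$. Multiplication by $\chi(\gamma)$ on $\mathcal A_\gamma\otimes\mathbb C$ defines an automorphism of the complex matrix algebra. Every such automorphism is a conjugation, and this one sends $M_x$ to $\chi(x)M_x$. It is therefore a counting symmetry, contrary to the assumption.

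*There is a spanning bag.* Choose strings $y_1,\dots,y_{k^2}$ whose matrices form a basis, and let $F$ be the set of bags $\langle\!\langle y_iy_j\rangle\!\rangle$. For each $d\in F$, since $d\in\Lambda$, there are a bag $U_d$ and a nonzero $a_d\in S_{U_d}\cap S_{U_d-d}$. Multiply all the $a_d$ together, inserting matrices $M_z$ so that the product $a$ is nonzero. Let $V$ be the sum of the $U_d$ and of the bags of the inserted strings. Then $a\in S_{V-d}$ for every $d\in F$. Hence $M_{y_i}aM_{y_j}\in S_V$ for all $i,j$, and these products span all matrices. ∎

**Proof of Theorem 2, part 2.** We use three facts.

- A spanning bag is rigid.
- If $U$ and $B\setminus U$ are spanning, then $U$ is a cut, because $\alpha,\beta\ne0$.
- If $W,W'$ are spanning and $M_r\ne0$, then $W+\langle\!\langle r\rangle\!\rangle+W'$ is spanning. The string $r$ may be empty.

Let $B=W_1+\dots+W_7$. Any two sets of the form $W_i+W_j$ are linked through a bag $W_h$ that occurs in neither, so they all lie in one component.

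Let $x$ be a token, say of $W_1$, and choose an ordering $rxr'$ of $W_1$ whose matrix is nonzero. Then $M_r,M_x,M_{r'}$ are nonzero. Put $U=W_2+W_3$. The sets $U+x$ and $U+x+W_4$ are spanning. So are their complements, since $W_5+\langle\!\langle r\rangle\!\rangle+W_6+\langle\!\langle r'\rangle\!\rangle+W_7$ is spanning. Hence $U$ and $U+x$ are linked through $W_4$, and $B$ is revealing.

By the third fact, $W_1$ can be chosen to contain every word. The last assertion then follows from Theorem 1. ∎

**Details of Example 1.** Work inside one topic. A grammatical string of unambiguous words, with first tag $s$ and last tag $t$, has as its matrix a positive multiple of $E_{st}T$, where $E_{st}$ is a matrix unit.

For each of the sixteen pairs $(s,t)$, choose a walk from $s$ to $t$ that visits all four tags. The count vectors of the cycles J, N, NV and DNV form a basis of $\mathbb Z^4$. We can therefore insert cycles until the sixteen walks have the same counts. This gives a spanning bag.

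As in the preceding proof, we obtain a revealing bag containing all words of the topic. The unambiguous words give (I2). For (I3), in-degrees single out J and N, and the transition DJ distinguishes D from V. Corollary 1 applies.

### Short bags

**Lemma 2.** For almost every tag model and every bag $U$ of $\ell$ distinct words, the families $(M_u\beta)$ and $(\alpha M_u)$, indexed by $\mathrm{Ord}(U)$, both have rank $k$.

*Proof.* These vectors are polynomial in $(T,e)$, and their ranks are unchanged by rescaling $T$ or any $e_x$. It suffices to give one real example for each family.

Write $k=a\ell+r$ with $0\le r<\ell$. Let $T$ be the matrix of a permutation $\tau$ with $a$ cycles of length $\ell$ and, if $r>0$, one cycle of length $r$. Then

$$(M_u\beta)_i=\prod_{j=1}^{\ell}e_{u_j}(\tau^{j-1}i).$$

Write the $\ell$ words around each long cycle, using a different cyclic order for each cycle. This is possible because $a\le(\ell-1)!$. On these cycles, let $e_x(i)$ be $1$ if $x$ is written at $i$, and $0$ otherwise. The corresponding $a\ell$ coordinates are the indicator functions of distinct orderings.

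If $r>0$, then $a<(\ell-1)!$, so some cyclic order is unused. Fix a word $x_0$. On the short cycle, let $e_{x_0}$ be the indicator of one point, and let every other $e_x$ equal $1$. Consider the rotations of the unused order that put $x_0$ in positions $1,\dots,r$. Their vectors vanish on the long cycles and are the $r$ unit vectors of the short one. The rank is therefore $k$.

Transposing $T$ gives an example for the vectors $\alpha M_u$. ∎

**Lemma 3.** For almost every tag model, every bag of three distinct words is rigid.

*Proof.* Rigidity says that a linear system with polynomial coefficients has its largest possible rank, $2k^2-1$. Again one real example suffices.

Let $h,n_+,n_-$ be the standard generators of the irreducible $k$-dimensional representation of $\mathfrak{sl}_2$. Thus $h$ is diagonal with distinct entries, $[h,n_\pm]=\pm2n_\pm$, and $[n_+,n_-]=h$. Put $J=n_++n_-$ and $T=\exp(\epsilon J)$. Give one word the diagonal matrix $D=\exp(\epsilon h)$ and the other two the identity.

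If $XM_w=M_wY$ for all six orderings, then $X$ commutes with every $M_wM_{w'}^{-1}$. These matrices include $K=TDT^{-1}D^{-1}$ and $K'=TKT^{-1}$. As $\epsilon\to0$,

$$\epsilon^{-2}(K-I)\to[J,h]=2(n_--n_+),\qquad \epsilon^{-3}(K'-K)\to[J,[J,h]]=4h.$$

A matrix commuting with $h$ is diagonal. If it also commutes with $n_--n_+$, whose entries next to the diagonal are all nonzero, it is scalar. By semicontinuity of rank, only scalars commute with both $K$ and $K'$ when $\epsilon\ne0$ is small. Hence $X$ is scalar, and $Y=X$. ∎

**Proof of Theorem 3.** Exclude the null sets of Lemmas 2 and 3, and assume that every $e_x(t)$ is positive. Every $M_x$ is then invertible. The conclusions of both lemmas pass to larger bags: put the extra tokens in a fixed order, at the start for the vectors $M_u\beta$ and at the end otherwise. Thus $U\subset B$ is a cut whenever $U$ and $B\setminus U$ each contain $\ell$ distinct words.

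Let $B_0\subset B$ consist of $2\ell+4$ tokens of distinct words. If $U\subset B_0$ has size $\ell$ and $x\in B_0\setminus U$, then $U$ and $U+x$ are linked through any three further tokens of $B_0$. All subsets of $B_0$ of size $\ell$ or $\ell+1$ therefore lie in one component.

A token outside $B_0$ can be exchanged with a token of $B_0$ so that the words remain distinct. The new set shares a subset of size $\ell$ with $B_0$, and so gives the same component. This proves part 1.

For part 2, the order law is a semialgebraic map from a space of dimension at least $k^2-1$ to a simplex of dimension $m!-1<k^2-1$. The union of its finite fibres is semialgebraic of dimension at most $m!-1$, and hence has measure zero. ∎

### Stability

Write $q_z$ for the order law of a configuration $z$.

**Lemma 4.** There is a constant $C_0$ such that, for every $z\in\mathcal K$ and every configuration $z'$ on the same tokens,

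$$\min_\pi\|\pi z'-z\|\le C_0\|q_{z'}-q_z\|_1.$$

*Proof.* Fix $z\in\mathcal K$. We construct a Lipschitz map on a ball around $q_z$ that sends every order law $q_{z'}$ in this ball to a renaming of $z'$.

Take the ball inside the neighbourhood of Lemma 1. It excludes the uniform law, whose matrices $H_U$ have rank one. Each $q_{z'}$ in the ball is therefore the table of the automaton of $z'$, with $\beta'$ rescaled. Lemma 1 returns

$$\hat\alpha=a\mathbf 1^\top P^{-1},\qquad\hat M_x=\lambda_xPD'_xT'P^{-1},\qquad\hat\beta=bPT'^{-1}\mathbf 1.$$

Multiply the outputs by fixed constants so that every $\lambda_x$ equals $1$ at $z'=z$. By (I2), the matrix $\hat M_*=\sum_x\hat M_x$ is invertible at $q_z$, and hence nearby. For fixed coefficients $\gamma_x$, put

$$F=\Big(\sum_x\gamma_x\hat M_x\Big)\hat M_*^{-1}.$$

Then $P^{-1}FP$ is diagonal. At $z'=z$, its entries are $\sum_x\gamma_xe_x(t)/\sum_xe_x(t)$. By (I2), we can choose the $\gamma_x$ so that these entries are distinct. On a smaller ball, $F$ then has simple real eigenvalues and an eigenbasis $S$ that depends analytically on the table.

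The columns of $P$ are also eigenvectors of $F$, so $S^{-1}P$ is the product of a diagonal matrix and a permutation matrix. After passing to the basis $S$ and renaming the tags of $z'$, we may assume that $P$ is diagonal. Now $\mathrm{diag}(\hat\alpha)=aP^{-1}$, and conjugating by this known matrix makes $P$ scalar. For some $b'\ne0$, we then have

$$\hat M_x\hat\beta=b'\lambda_xe'_x,\qquad \mathrm{diag}(\hat M_*\hat\beta)^{-1}\hat M_*=T'/b'.$$

Normalizing recovers $e'_x$ and $T'$. All these operations are Lipschitz near $q_z$, which completes the construction.

The set $\{q_z:z\in\mathcal K\}$ is compact. Cover it by finitely many of these balls with their radii halved, and let $r_0$ be the smallest halved radius. If $\|q_{z'}-q_z\|_1<r_0$, both laws lie in one full ball and its Lipschitz bound applies, since renamings are isometries. Otherwise the inequality holds with $C_0\ge3/r_0$. ∎

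**Proof of Theorem 4.** By (I3) and compactness, there is $\Delta>0$ such that every nontrivial renaming moves every matrix $T$ of $\mathcal K$ by at least $\Delta$ in maximum norm. Choose $\pi$ to minimize $\max|\pi T'-T|$.

Let $B$ be a $\mathcal K$-bag, put $\delta_B=\|q'_B-q_B\|_1$, and let $\pi_B$ be the renaming given by Lemma 4. If $2C_0\delta_B<\Delta$, then $\pi^{-1}T$ and $\pi_B^{-1}T$ are both at distance less than $\Delta/2$ from $T'$, so $\pi=\pi_B$. Otherwise $\|(\pi\theta')|B-\theta|B\|\le3\le6C_0\delta_B/\Delta$. This proves the first inequality.

Rename $\theta'$ by $\pi$ and put $\epsilon_x=\max|T'-T|+\|e'_x-e_x\|_1$. The score $g(w)$ is the expectation of $\prod_iT(t_i,t_{i+1})\in[0,1]$ for independent tags $t_i\sim e_{w_i}$. Changing one factor at a time gives

$$|g'(w)-g(w)|\le\sum_i\epsilon_{w_i}.\tag{5}$$

Since $\epsilon_{w_i}\le C\delta_{B_i}$, inequality (2) follows. ∎

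**Proof of Corollary 1.** Let $\mathcal K$ consist of the finitely many configurations in the hypothesis, one for each word. On their bags $q'_B=p_B=q_B$, so Theorem 4 gives $\pi\theta'=\theta$. For the last assertion, (I1) follows from Theorem 3. Condition (I3), and condition (I2) for all bags with two distinct words, fail only on null sets. ∎

### Finite samples

We use two standard results.

**(S1)** Let $(X,Y)$ have $Y\in[0,1]$ and regression function $r$. Let $\mathcal F$ be a class of $[0,1]$-valued functions whose subgraphs have VC dimension at most $d\ge1$. A least-squares estimate $\hat r\in\mathcal F$ from $N\ge2$ independent examples satisfies

$$\mathbb E\|\hat r-r\|^2\le C_1\frac{d\log N}{N}+2\inf_{f\in\mathcal F}\|f-r\|^2,$$

where the norms are in $L^2$ of the law of $X$ and $C_1$ is absolute (Györfi et al., 2002, Theorem 11.5). Minimizing only to within $1/N$ adds $2/N$ in that proof, which we absorb in $C_1$.

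**(S2)** Suppose that membership of each point in a parametrized set is decided by the signs of a bounded number of polynomials of degree at most $D\ge2$ in $m$ real parameters. Then the class has VC dimension $O(m\log D)$ (Anthony and Bartlett, 1999, Theorem 8.3).

**Proof of Theorem 5.** Replace each discarded sentence by a dummy example on which $Y$ and all $r_{\theta'}$ equal $1/2$. On the other examples, the regression function is $r(w,w')=p(w)/(p(w)+p(w'))$. Given a bag $B$ of size $n\le L$, the pair of orderings $(\sigma,\tau)$ has probability $(p_B(\sigma)+p_B(\tau))/(2\,n!)$. Hence, for any $\theta'$,

$$J_B(\theta'):=\mathbb E\big[|r_{\theta'}-r|\,\big|\,B\big]=\frac1{2\,n!}\sum_{\sigma,\tau}\big|r_{\theta'}(\sigma,\tau)p_B(\tau)-r_{\theta'}(\tau,\sigma)p_B(\sigma)\big|.$$

We claim that

$$J_B(\theta')\le\|q'_B-p_B\|_1\le2\,n!\,J_B(\theta').\tag{6}$$

Each summand vanishes when $p_B$ is replaced by $q'_B$. It is therefore at most $|p_B-q'_B|(\tau)+|p_B-q'_B|(\sigma)$, which gives the left inequality.

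For the right inequality, multiply each summand with $\sigma\ne\tau$ by $q'_B(\sigma)+q'_B(\tau)\le1$. The result is $|q'_B(\sigma)p_B(\tau)-q'_B(\tau)p_B(\sigma)|$. Its sum over $\tau$ is at least $|q'_B(\sigma)-p_B(\sigma)|$, which proves (6).

Comparing $r_{\theta'}(w,w')$ with a threshold involves the signs of two polynomials of degree less than $2L$ in $k^2+k|A|$ parameters. Also, $\|r_\theta-r\|^2\le\eta$ by the left side of (6). By (S1) and (S2),

$$\mathbb E\|r_{\hat\theta}-r\|^2\le C_2\,\xi,\qquad\text{where }\xi=\frac{|A|\log N}{N}+\eta .$$

Apply the right side of (6) to $\hat\theta$, then Jensen's inequality, and use $\|p_B-q_B\|_1^2\le2\|p_B-q_B\|_1$. For the bag $B$ of a fresh sentence, this gives

$$\mathbb E\big[\|\hat q_B-q_B\|_1^2\,1_{|B|\le L}\big]\le8(L!)^2C_2\,\xi+4\eta.$$

Let $\epsilon_x$ be as in (5), with $\theta'=\hat\theta$, and let $C_3$ be the constant of Theorem 4. A $\mathcal K$-bag contains at most $L$ words, so for each value of the sample,

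$$\sum_x\varphi(x)\epsilon_x^2\le LC_3^2\ \mathbb E_B\big[\|\hat q_B-q_B\|_1^2\,1_{|B|\le L}\big].$$

Finally, (5) and the Cauchy–Schwarz inequality give $(\hat g(w)-g(w))^2/|w|\le\sum_i\epsilon_{w_i}^2$. The expectation of this sum under $Q$ is at most $\rho\sum_x\varphi(x)\epsilon_x^2$. Taking the expectation over the sample completes the proof. ∎

**Proof of Proposition 1.** Choose $\varepsilon'>0$ with $6C_0\varepsilon'\le\varepsilon$ and $12C_0\varepsilon'<\Delta$. Choose a finite set $\mathcal N\subset\mathcal K$ whose order laws approximate all those of $\mathcal K$ to within $\varepsilon'$. Neither choice depends on $A$.

Each word lies in a $\mathcal K$-bag of probability at least $\varphi_0(|A|+1)^{1-L}$. There are at most $(|A|+1)^L$ bags of size at most $L$. Chernoff bounds and a union bound give a threshold $n_0=O(\log(2|A|/\delta))$ such that, with the stated sample size and probability:

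- each of the bags just chosen occurs at least $n_0$ times;
- for every bag of size at most $L$ that occurs $n_0$ times, the empirical order law of its first $n_0$ occurrences is within $\varepsilon'$ of $q_B$.

For each bag that occurs $n_0$ times, search $\mathcal N$ for a configuration whose law is within $2\varepsilon'$ of the empirical one. The search succeeds on $\mathcal K$-bags. Whenever it succeeds, Lemma 4, with the fitted configuration in the role of $z$, places that configuration within $3C_0\varepsilon'$ of a renaming of $\theta|B$.

Rename each fitted configuration so that its matrix is closest to that of the first. Since $12C_0\varepsilon'<\Delta$, they now all approximate the same renaming of $\theta$. Take $T$ from the first configuration, and each $e_x$ from any configuration containing $x$. Then $\epsilon_x\le6C_0\varepsilon'$, and (5) concludes. ∎

### Unrestricted and context-free syntax

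**Proof of Theorem 6.** Form the matrix of values $p(uxv)$. Its rows are the pairs $(u,v)$ with $uv\in\mathrm{Ord}(U)$, and its columns are the words $x\in A_0$. Column $x$ equals

$$c(U+x)\,\Gamma e_x=c'(U+x)\,\Gamma'e'_x,\tag{7}$$

where the rows of $\Gamma$ and $\Gamma'$ are the linear forms in the definition of a probe. The map $\Gamma$ is injective. The vectors of a core span $\mathbb R^k$, since otherwise the square of a linear form would vanish on them. The matrix therefore has rank $k$.

Consequently $\Gamma'$ is injective with the same range as $\Gamma$, and $\Gamma=\Gamma'G$ for an invertible $G$. By (7), $e'_x$ is a nonzero multiple of $Ge_x$. Absorb $G$ into $s'$ and the multiples into $c'$. This proves part 1.

For part 2, write $s=s_n$ and $s'=s'_n$. On each bag of size $n$ over $A_0$, we have $s=(c'/c)\,s'$. Thus $s'\ne0$, and

$$s'(y)\,s(\sigma y)=s(y)\,s'(\sigma y)$$

for every permutation $\sigma$ and every tuple $y=(y_1,\dots,y_n)$ of core vectors. Both sides are quadratic forms in each $y_i$. Applying the definition of a core to one argument at a time, the identity extends to all $y$.

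The rational function $s'/s$ is therefore symmetric. Write it in lowest terms as $a/b$. Every permutation of the arguments multiplies $b$ by a constant. Since $b$ divides the multilinear form $s$, it is homogeneous of degree $0$ or $1$ in each argument, and this degree is the same for all arguments.

If the degree is $1$, then $s$ is a multiple of $b$, and so is symmetric or alternating. This is excluded. Hence $b$ is constant, and $s'/s$ is a polynomial of degree zero. ∎

**Proof of Corollary 2.** Let $e_x(X)$ be the weight of the rule $X\to x$, and let $\omega$ be the linear form of root weights. The binary rules define a bilinear product

$$(y*z)_X=\sum_{Y,Z}\mathrm{weight}(X\to YZ)\,y_Yz_Z.$$

The weight of a bracketed string is $\omega$ applied to the corresponding product of word vectors, and $s_n$ is the sum over all bracketings. In particular,

$$s_2(y,z)=\omega(y*z),\qquad s_3(x,y,z)=s_2(x*y,z)+s_2(x,y*z).\tag{8}$$

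We need four properties. Each fails on an algebraic set, or on a countable union of such sets, so it suffices to give examples.

*(a) $A_0$ is a core.* Use the $k$ unit vectors and their pairwise sums.

*(b) Given $s_2$, the linear map $*\mapsto s_3$ in (8) is injective.* Take $s_2$ to be the standard inner product. On the tensor $s_2(x*y,z)$, the map is the identity plus a cyclic shift of order three. It is invertible because $-1$ is not a cube root of unity.

*(c) Every bag of size $n\ge k-1$ is a probe.* Take a basis $a,b_2,\dots,b_k$ on which $\omega=1$. Set $a*a=a$, $a*b_j=l_jb_j$ and $b_j*a=r_jb_j$, with all other products zero. Give every word of the bag the vector $a$.

Consider the form whose free slot follows $i$ copies of $a$, for $0\le i\le n$. Its value on $a$ is a Catalan number. Its value on $b_j$ is $F_i(l_j,r_j)$, where $F_i$ is a polynomial with top-degree part $\binom ni l^ir^{n-i}$. The $F_i$ are linearly independent, so the vectors $(F_i(l,r))_i$ span $\mathbb R^{n+1}$ as $(l,r)$ varies. Since $n+1\ge k$, the pairs $(l_j,r_j)$ can be chosen so that the $k$ vectors of values are independent.

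*(d) Neither $s_2$ nor $s_3$ is symmetric or alternating.* In the example of (c), both are nonzero on $(a,\dots,a)$. With $l_2=1$ and $r_2=0$, we have $s_2(a,b_2)\ne s_2(b_2,a)$ and $s_3(a,a,b_2)\ne s_3(b_2,a,a)$.

Now take a second grammar that yields the same corpus. By Theorem 6, we may assume that $e'_x=e_x$ on $A_0$, that $s'_2=\kappa_2s_2$, and that $s'_3=\kappa_3s_3$, with $\kappa_2,\kappa_3\ne0$. By (8) and (b), its product is $(\kappa_3/\kappa_2)\,*$. The multilinear form of every bracketing of length $n\ge2$ is therefore multiplied by the same constant, $\kappa_2(\kappa_3/\kappa_2)^{n-2}$.

Proceed through the remaining words in order. Once the vectors of the earlier words agree, the matrices $\Gamma$ and $\Gamma'$ of the probe $U_x$ are proportional. By (7), $e'_x$ is then a nonzero multiple of $e_x$, and we rescale it.

Thus, for each string, the weights of all its bracketings differ between the two grammars by one common nonzero factor. The conditional distributions over unlabelled trees coincide. ∎
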